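# A Sharp Threshold for the Approximate Separability of Topic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— A topic model is approximately separable if each topic has a word that is much less likely in every other topic. Ding, Ishwar and Saligrama proved that $K$ topics drawn from a Dirichlet prior with parameter $\beta_0$ have this property when the vocabulary is large. Their sufficient vocabulary size grows like $K^{\beta_0K}$ and comes with no converse. We determine the critical vocabulary size as $K\to\infty$, including its leading constant, uniformly over all $\beta_0\in(0,1]$ and all separability levels $\lambda\in(0,1]$. For fixed $\beta_0$ and $\lambda$ it is $K^{1/\lambda}$ times an explicit logarithmic factor. For very sparse priors it is $K\log K$. When $\beta_0K$ is of constant order, the normalization of the columns strictly lowers the leading constant. We also prove a finite-size bound that needs no concentration of the normalizing factors.**

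## I. Introduction

Topic models such as Latent Dirichlet Allocation [2] describe documents as mixtures of $K$ distributions over a vocabulary of $W$ words. Many algorithms with recovery guarantees assume *separability*: each topic has a novel word that is essentially absent from the other topics [3–6]. This is a substantive assumption, and its exact form can be tested and rejected on data [7]. It is therefore useful to know precisely when the usual prior produces it.

The closest earlier result is due to Ding, Ishwar and Saligrama [1]. For independent $\mathrm{Dir}(\beta_0)$ topics, they bound the probability that $\lambda$-approximate separability fails by

$$Kc_1e^{-c_2W\beta_0}+Ke^{-Wp(\lambda/4)},\qquad\text{with}\quad p(\mu)\ge\frac{c_3}{K}\Big(\frac{\mu}{\mu K+1-\mu}\Big)^{\beta_0K}.\tag{1}$$

Here $c_1,c_2,c_3$ are absolute constants, and $p(\mu)$ is the probability that a row of independent gamma variables is $\mu$-novel for a given topic. For fixed $\beta_0$, the explicit form of (1) needs more than $K^{\beta_0K}$ words. Its first term also makes it vacuous when $W\beta_0=o(\log K)$.

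Related sufficient conditions are known for mixed membership Mallows models [8]. They are also known for matrices whose rows are uniform on the simplex, under a Euclidean notion of novelty [9, Theorem 2]. Both are exponential in $K$. We know of no stronger bound than (1) for Dirichlet topics, and of no converse.

In this paper we find the exact threshold.

- The failure probability is at most $4K(1-p(\lambda))^W$ for all $W$ and $K$. This removes both the first term of (1) and the loss from $\lambda$ to $\lambda/4$. Moreover, $K^{1/\lambda}\log(4K/\delta)$ words give failure probability at most $\delta$ for every $\beta_0\le1$.
- There is an explicit rate $J$ such that the probability of separability jumps from $0$ to $1$ at $W^*=(\log K)/J$. This holds however $\beta_0$ and $\lambda$ vary with $K$ and $W$.
- Treating the rows as independent suggests the threshold $(\log K)/p(\lambda)$. We show that this is correct except when $\beta_0K$ and $\lambda$ are both of constant order, where it is too large by a constant factor.

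Section II defines the model and the rate $J$. Section III states and proves the two main theorems. Section IV evaluates the threshold in the regimes of interest and treats asymmetric priors.

## II. Separable Topic Models

Let $W,K\ge2$ and $\beta_0,\lambda\in(0,1]$. The topic matrix $\boldsymbol\beta$ has size $W\times K$, and its columns are independent symmetric $\mathrm{Dir}(\beta_0)$ vectors. Separability concerns only this matrix, so the model for the documents plays no role.

**Definition 1** ([1]). Row $w$ is *$\lambda$-novel* for topic $k$ if $\beta_{wk}>0$ and $\beta_{wl}\le\lambda\beta_{wk}$ for every $l\ne k$. The matrix is *$\lambda$-approximately separable*, or *$\lambda$-separable*, if every topic has a $\lambda$-novel row.

In the proofs we use the same terms at any level $\mu>0$. We abbreviate

$$a=\beta_0,\qquad c=Wa,\qquad b=(W-1)a.$$

Let $G$ be a gamma$(a,1)$ variable with density $f$, distribution function $F$, and tail $\bar F=1-F$. The integral defining $F$ gives

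$$F(x)\le x^a/\Gamma(1+a),\qquad F(Rx)\le R^aF(x)\quad(R\ge1).\tag{2}$$

We use two standard properties of the Dirichlet distribution.

- **(D1)** If $G_1,\dots,G_W$ are independent copies of $G$ with sum $S$, then $(G_w/S)_w$ is $\mathrm{Dir}(a)$ and is independent of $S\sim\mathrm{gamma}(c,1)$.
- **(D2)** Any given entry $B$ of a column is beta$(a,b)$. The remaining entries equal $1-B$ times a Dirichlet vector independent of $B$.

Define

$$h(x)=F(\lambda x)^{K-1},\qquad p(\mu)=\mathbb E\,F(\mu G)^{K-1},\qquad p=p(\lambda)=\mathbb E\,h(G).$$

The function $p(\cdot)$ is continuous and increasing, and $p(1)=1/K$. The rate that governs separability is

$$J=\sup_{\theta\ge0}\Lambda(\theta),\qquad \Lambda(\theta)=\theta a-\log\mathbb E\big[(1-h(G))e^{\theta G}\big].\tag{3}$$

It depends only on $(\beta_0,\lambda,K)$. The value $\Lambda(0)=-\log(1-p)$ is the rate for independent rows. The parameter $\theta$ accounts for the fact that a column with no novel word must still have total mass one.

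Table I compares (1) with Theorem 1 below at the benchmark sizes listed in [1].

| Dataset | $W$ | $K$ | Bound (1) | Theorem 1 |
|---|---|---|---|---|
| NIPS | 12,419 | 50 | $4\cdot10^{-4}$ | $1\cdot10^{-9}$ |
| Wikipedia | 109,611 | 50 | $6\cdot10^{-44}$ | $4\cdot10^{-98}$ |
| Twitter | 122,035 | 50 | $5\cdot10^{-49}$ | $2\cdot10^{-109}$ |
| NYT | 102,660 | 100 | vacuous | $9\cdot10^{-3}$ |
| PubMed | 141,043 | 100 | vacuous | $2\cdot10^{-4}$ |

TABLE I. Bounds on the failure probability for $\beta_0=\lambda=0.01$, rounded to one significant digit (see Section IV-C).

## III. The Threshold for Separability

Our first result holds at every finite size.

**Theorem 1.** For all $W,K\ge2$ and $\beta_0,\lambda\in(0,1]$,

$$\Pr(\boldsymbol\beta\text{ is not }\lambda\text{-separable})\le4K\min\Big\{(1-p)^W,\ e^{-WJ+32\sqrt{Wp}}\Big\},\tag{4}$$

and

$$J\ge p\ge\max\Big\{K^{-1/\lambda},\ \frac{\lambda^{\beta_0(K-1)}}{K}\Big\}.\tag{5}$$

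The second shows that (4) locates the transition exactly.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. Let $K\to\infty$, and let $W\ge2$ and $\beta_0,\lambda\in(0,1]$ depend on $K$ arbitrarily. Then

$$\Pr(\boldsymbol\beta\text{ is }\lambda\text{-separable})\longrightarrow\begin{cases}1&\text{if }WJ\ge(1+\varepsilon)\log K,\\[2pt]0&\text{if }WJ\le(1-\varepsilon)\log K.\end{cases}$$

The comparison with a matrix of independent gamma variables comes from [1], where all $K$ column sums are required to concentrate. For Theorem 1 we instead remove $K-1$ of the sums by negative dependence and a one-sided comparison of beta and gamma laws. The last sum is independent of its normalized column and costs only a factor of $4$.

For the converse, a refinement of the concentration argument of [1] covers part of the parameter range. In the remaining range we condition on almost all columns and show that one of the others has no novel word.

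### A. The finite-size bound

*Proof of Theorem 1:* We use Lemmas 1–3, which are proved directly afterwards. Inequality (5) is part of Lemma 3.

Let $H$ be the beta$(a,b)$ distribution function, and set

$$v=\big(\Gamma(c)/\Gamma(b)\big)^{1/a}.$$

Let $q$ be the probability that topic 1 has no $\lambda$-novel row. Given column 1, the indicator that row $w$ is not novel for topic 1 is nondecreasing in the other entries of that row. Lemma 1 and then Lemma 2(b) give

$$q\le\mathbb E\prod_w\big(1-H(\lambda\beta_{w1})^{K-1}\big)\le\mathbb E\prod_w\big(1-h(v\beta_{w1})\big).$$

Write $\beta_{w1}=G_w/S$ as in (D1). On the event $\{S\le v\}$ we have $1-h(v\beta_{w1})\le1-h(G_w)$. Since $S$ is independent of the column, for every $\theta\ge0$,

$$q\cdot\mathbb E\big[e^{\theta S}\mathbf 1\{S\le v\}\big]\le\mathbb E\prod_w(1-h(G_w))e^{\theta G_w}=e^{\theta c-W\Lambda(\theta)}.\tag{6}$$

By Lemma 2(c), $P:=\Pr(S\le v)\ge1/4$. Taking $\theta=0$ gives $q\le4(1-p)^W$.

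The variable $S$ has mean and variance $c$. The Cauchy–Schwarz inequality for $\mathrm{Cov}(S,\mathbf 1\{S\le v\})$ yields

$$\mathbb E[S\mid S\le v]\ge c-\sqrt{c(1-P)/P}\ge c-\sqrt{3c}.$$

Jensen's inequality in (6) now gives $q\le4\exp(-W\Lambda(\theta)+\theta\sqrt{3c})$. By Lemma 3(c), the supremum defining $J$ can be restricted to $\theta\le18\sqrt{p/a}$. For such $\theta$ we have $\theta\sqrt{3c}\le32\sqrt{Wp}$. A union bound over the topics proves (4). ■

The first lemma is a form of the known negative association of Dirichlet vectors; see [10] for the general theory and [11, Fact 2.4]. We include the short proof.

**Lemma 1.** Consider a matrix with independent Dirichlet columns, and let $g_w$ be a bounded function of row $w$.

(a) If all $g_w$ are nonnegative and coordinatewise nondecreasing, then $\mathbb E\prod_wg_w\le\prod_w\mathbb Eg_w$.

(b) If all $g_w$ are nondecreasing, or all are nonincreasing, then $\mathrm{Var}\sum_wg_w\le\sum_w\mathrm{Var}\,g_w$.

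*Proof:* First suppose there is one column, with first entry $B$. By (D2), $\mathbb E[\prod_{w\ge2}g_w\mid B]$ is nonincreasing in $B$. Its covariance with $g_1(B)$ is therefore nonpositive. Removing the factors one at a time in this way proves (a).

For several columns, replace the columns one at a time by vectors with independent entries and the same marginals. Conditioning on the other columns shows that no replacement decreases $\mathbb E\prod_wg_w$. At the end the rows are independent, which proves (a).

Applying (a) to two rows, after changing signs and adding constants if needed, shows that the covariances between distinct rows in (b) are nonpositive. ■

The next lemma compares beta and gamma laws through their density ratio, a method used for related bounds in [12]. Part (c) is an instance of Grünbaum's inequality for convex measures [13, 14]; we verify the required convexity and derive it directly.

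**Lemma 2.** Let $a\in(0,1]$, let $W\ge2$ be real, and let $S\sim\mathrm{gamma}(c,1)$. Then:

(a) $b-1\le v\le c$ and $v^a\ge(1-1/W)\Gamma(1+a)$.

(b) $F(vy)\le H(y)\le F(vy)+16/(W-1)$ for all $y\ge0$.

(c) $\Pr(S\le v)\ge(1-1/W)^W\ge1/4$.

*Proof:* (a) Jensen's inequality gives $v^{-a}=\mathbb ES^{-a}\ge c^{-a}$. If $b>1$ and $S'\sim\mathrm{gamma}(b,1)$, it also gives
$$v^a=\mathbb E(S')^a\ge(\mathbb E[1/S'])^{-a}=(b-1)^a.$$
By log-convexity of $\Gamma$,
$$v^a=\frac bc\cdot\frac{\Gamma(1+b+a)}{\Gamma(1+b)}\ge\frac bc\,\Gamma(1+a).$$

(b) If $B\sim\mathrm{beta}(a,b)$, then $vB$ has density $r(x)f(x)$, where
$$r(x)=e^x(1-x/v)^{b-1}\mathbf 1\{x<v\}.$$
On $[0,v)$, the function $\log r$ vanishes at $0$, is concave if $b\ge1$, and is nonnegative if $b<1$. Hence $\{r\ge1\}$ is an interval starting at $0$. It follows that
$$H(x/v)-F(x)=\int_0^x(r-1)f$$
is first nondecreasing and then nonincreasing. It vanishes at $0$ and at $\infty$, so it is nonnegative, and its maximum is $\mathbb E(1-r(G))_+$.

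Suppose $b\ge2$, so that $v\ge b-1\ge b/2\ge1$. For $x\le v/2$,
$$\log r(x)\ge x+v\log(1-x/v)\ge-x^2/v.$$
For $x>v/2$ we have $4x^2/v\ge1$. Thus $(1-r(x))_+\le4x^2/v$ everywhere, and
$$\mathbb E(1-r(G))_+\le4a(a+1)/v\le16a/b=16/(W-1).$$

Suppose $b<2$, so that $v<3$. For $x<v$ we have $r(x)\ge1-x/v$ and $(1-x/v)e^{-x}\ge1-x/v-x$. Therefore
$$\mathbb E\min\{r(G),1\}\ge\int_0^v(1-x/v-x)\frac{x^{a-1}}{\Gamma(a)}\,dx\ge\frac{v^a}{\Gamma(1+a)}(1-4a).$$
By (a), this gives $\mathbb E(1-r(G))_+\le1/W+4a$; the same bound is trivial if $4a\ge1$. Finally, $1/W+4a\le9/(W-1)$.

(c) Let $\Phi$ and $\varphi$ be the distribution function and density of $S$. Put $g(u)=\Phi(u^{-1/a})^{-1/W}$. With $x=u^{-1/a}$,
$$g'(u)=c^{-1}x^{1+a}\varphi(x)\Phi(x)^{-1-1/W}.$$
Using $(x\varphi)'=(c-x)\varphi$, we obtain
$$\frac{d\log g'}{d\log x}=\Big(1+\frac1W\Big)\Big(c-\frac{x\varphi(x)}{\Phi(x)}\Big)-x=\Big(1+\frac1W\Big)\mathbb E[S\mid S\le x]-x.$$
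Since $e^{-t}$ is decreasing, $\mathbb E[S\mid S\le x]$ is at most the mean of the density proportional to $t^{c-1}$ on $(0,x)$. That mean is $cx/(c+1)$. The last display is therefore at most $x\frac{c+a}{c+1}-x\le0$.

Since $x$ decreases with $u$, the function $g$ is convex. As $\Phi(S)$ is uniform, Jensen's inequality gives
$$\Phi(v)^{-1/W}=g(\mathbb ES^{-a})\le\mathbb E\,\Phi(S)^{-1/W}=(1-1/W)^{-1}.\qquad■$$

It remains to estimate $p$ and $J$. Put

$$\Delta=\min\{aK,(p/a)^{1/4}\}.$$

A weighted geometric mean of the two terms shows that $\Delta\le(aK)^{1/5}(p/a)^{1/5}=(Kp)^{1/5}\le1$.

**Lemma 3.**

(a) $\max\{K^{-1/\lambda},\lambda^{a(K-1)}/K\}\le p\le1/K$.

(b) For all $\mu>0$,
$$D(\mu):=\frac{d\log p(\mu)}{d\log\mu}\le\min\{aK,(9a/p(\mu))^{1/4}\}.$$

(c) The supremum in (3) can be restricted to $\theta\le\theta_0:=\min\{2,18\sqrt{p/a}\}$, and

$$p\le J\le\frac{p}{1-p}(1+32\Delta)\le66p.\tag{7}$$

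*Proof:* (a) By (2), $\lambda^aF(x)\le F(\lambda x)\le F(x)$. This gives $\lambda^{a(K-1)}/K\le p\le1/K$.

Since $a\le1$, the ratio
$$\bar F(x)/f(x)=\int_0^\infty(1+u/x)^{a-1}e^{-u}du$$
is nondecreasing. Thus $-\log\bar F$ is concave and vanishes at $0$, so $\bar F(\lambda x)\le\bar F(x)^\lambda$. As $\bar F(G)$ is uniform, the beta integral and Bernoulli's inequality give
$$p\ge\int_0^1(1-u^\lambda)^{K-1}du=\prod_{j=1}^{K-1}\Big(1+\frac1{\lambda j}\Big)^{-1}\ge\prod_{j=1}^{K-1}\Big(1+\frac1j\Big)^{-1/\lambda}=K^{-1/\lambda}.$$

(b) Let $Y=G-a$. Then $\mathbb EY^2=a$, $\mathbb EY^3=2a$ and $\mathbb EY^4=3a^2+6a\le9a$. Differentiating the density of $\mu G$ with respect to $\mu$ gives
$$D(\mu)p(\mu)=\mathbb E[YF(\mu G)^{K-1}].$$
By Hölder's inequality this is at most $(9a)^{1/4}p(\mu)^{3/4}$. The bound $D\le aK$ follows from (2).

(c) We have $1-h\ge\bar F$, and $\bar F(x)\sim f(x)$ as $x\to\infty$. Hence $\Lambda(\theta)=-\infty$ for $\theta>2$. This proves the first claim when $p\ge a/81$.

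If $p<a/81$, two applications of Cauchy–Schwarz give
$$\mathbb E[Y_+^2(1-h(G))]\ge\frac{(\mathbb EY_+^3)^2}{\mathbb EY^4}-\sqrt{9ap}\ge\frac{4a}9-\frac a3=\frac a9.$$
Using $e^z\ge1+z+z_+^2/2$ and $\mathbb E[Yh(G)]\le\sqrt{ap}$, we get
$$e^{-\Lambda(\theta)}=\mathbb E[(1-h(G))e^{\theta Y}]\ge1-p-\theta\sqrt{ap}+\theta^2a/18.$$
So $\Lambda(\theta)<\Lambda(0)$ whenever $\theta>18\sqrt{p/a}$, which completes the first claim.

Jensen's inequality for the density $(1-h)f/(1-p)$ gives
$$\Lambda(\theta)\le-\log(1-p)+\frac{\theta pD(\lambda)}{1-p}\le\frac p{1-p}\big(1+\theta D(\lambda)\big).$$
By (b), $\theta_0D(\lambda)\le32\Delta$. Together with $\Lambda(0)\ge p$ and $p\le1/2$, this proves (7). ■

### B. Sharpness

*Proof of Theorem 2:* If $WJ\ge(1+\varepsilon)\log K$, then (4) and $p\le J$ bound the failure probability by $4K^{-\varepsilon/2}$ for large $K$.

Now suppose $WJ\le(1-\varepsilon)\log K$. We may take $\varepsilon\le1/2$. It suffices to show that every such parameter sequence has a subsequence along which the probability of separability tends to $0$. Almost surely no row is novel for two topics, so we may assume $W\ge K$.

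**Reduction.** Put $\eta=1/200$. We claim that we may assume

$$\eta\log K\le Wp\le WJ\le(1-\varepsilon)\log K.\tag{8}$$

Indeed, suppose $Wp<\eta\log K$.

- If $W\ge\eta K\log K$, increase $\lambda$ until $Wp=\eta\log K$. This happens at some $\lambda\le1$, because $p(1)=1/K$.
- Otherwise set $\lambda=1$ and keep only the first $K'$ columns, where $K'$ is the largest integer with $\eta K'\log K'\le W$. Then $K'<K$ and $K'\to\infty$. The new value of $Wp$ is $W/K'$, which lies between $\eta\log K'$ and $(\eta+o(1))\log K'$.

Neither operation decreases the probability of separability. Since $J\le66p$, the new parameters satisfy (8).

Pass to a subsequence along which $Kp\to\kappa\in[0,1]$ and $aK\to s\in[0,\infty]$. There are three cases.

**Case 1: $\kappa=0$ or $s=\infty$.** Generate $\boldsymbol\beta$ by normalizing a matrix $\mathbf G$ of independent gamma$(a,1)$ variables with column sums $S_k$. Set
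$$\rho=(\log K)/c,\qquad t=2\rho+2\sqrt\rho.$$
Both $e^t-1-t$ and $e^{-t}-1+t$ are at least $t^2/(2+t)\ge2\rho$. The Chernoff bound therefore gives $\Pr(|\log(S_k/c)|>t)\le2K^{-2}$. So with probability at least $1-2/K$,

$$\mathbf G\text{ is }\lambda e^{-2t}\text{-separable}\ \Rightarrow\ \boldsymbol\beta\text{ is }\lambda\text{-separable}\ \Rightarrow\ \mathbf G\text{ is }\lambda e^{2t}\text{-separable}.\tag{9}$$

The first inequality of (8) gives $t=O(p/a+\sqrt{p/a})$. Hence

$$\omega:=t\min\{aK,(9a/p)^{1/4}\}=\begin{cases}O(Kp)&\text{if }p\ge a,\\O(\Delta)&\text{if }p<a.\end{cases}\tag{10}$$

If $\kappa=0$, then $\omega=O((Kp)^{1/5})\to0$. If $s=\infty$, then $p/a\le1/(aK)\to0$, so both $t$ and $\omega$ tend to $0$.

Put $R=e^{2t}$, $\mu=\lambda R$ and $p'=p(\mu)$. Lemma 3(b) gives $p\le p'\le pe^{2\omega}=(1+o(1))p$.

Let $p_{12}$ be the probability that a row of $\mathbf G$ is $\mu$-novel for both topics 1 and 2. We claim that $Wp_{12}\to0$.

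If $\kappa=0$, then eventually $p'<1/K$. Hence $\mu<1$ and $p_{12}=0$.

If $\kappa>0$, then $s=\infty$, so $R\to1$; also $W=O(K\log K)$. A change of variables and Hölder's inequality give, uniformly in $x$,
$$\bar F(x)=\mathbb E\big[R^{-a}e^{(1-1/R)G}\mathbf 1\{G>Rx\}\big]\le(1+o(1))\bar F(Rx)^{7/8}.$$
Thus $\bar F(x)\ge K^{-3/4}$ implies $\bar F(Rx)\ge K^{-6/7}/2$ for large $K$. Split according to whether both $\bar F(G_1)$ and $\bar F(G_2)$ are below $K^{-3/4}$. This gives
$$p_{12}\le\mathbb E\,F(R\min\{G_1,G_2\})^{K-2}\le K^{-3/2}+(1-K^{-6/7}/2)^{K-2},$$
which proves the claim.

Let $N$ count the topics with no $\mu$-novel row in $\mathbf G$. Its rows are independent, so
$$\mathbb EN=K(1-p')^W\ge K^{\varepsilon-o(1)},$$
$$\mathbb E[N(N-1)]\le K^2(1-2p'+p_{12})^W\le(\mathbb EN)^2e^{Wp_{12}/(1-p')^2}.$$
Chebyshev's inequality gives $\Pr(N=0)\to0$. By (9), this finishes Case 1.

**Preparation for $\kappa>0$.** By (8), $W$ is now of order $K\log K$. Put
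$$m=\lceil K/\log^2K\rceil,\qquad n=K-m,\qquad M_w=\max_{l\le n}\beta_{wl}.$$
A topic $k>n$ has no novel row if $\lambda\beta_{wk}<M_w$ for every $w$. Given $M=(M_w)_w$, these $m$ events are independent and have a common probability $q(M)$. The probability of separability is therefore at most $\mathbb E(1-q(M))^m$. It suffices to prove

$$\Pr\big(q(M)\ge K^{-1+\varepsilon/2}\big)\to1.\tag{11}$$

Let $T_w=vM_w/\lambda$, $U_w=\bar F(T_w)$ and $d=16/(W-1)=o(1/K)$. By Lemma 2(b), the distribution function $\tilde h(x)=H(\lambda x/v)^n$ of $T_w$ satisfies

$$\tilde h(x)\le(F(\lambda x)+d)^n,\qquad\sup_x|\tilde h(x)-h(x)|\le nd+m/n\to0.\tag{12}$$

In particular,

$$\Pr(U_w\ge u)\le(1-u+d)^n\le e^{nd-nu}\qquad(0\le u\le1).\tag{13}$$

The function $u\mapsto(u+d)^n-u^n$ is nondecreasing, and $F(\lambda G)\le F(G)$. Hence (12) and Jensen's inequality give
$$\begin{aligned}\mathbb EU_w=\mathbb E\tilde h(G)&\le\mathbb EF(\lambda G)^n+\int_0^1\big((u+d)^n-u^n\big)du\\&\le p^{n/(K-1)}+d(1+d)^n=(1+o(1))p.\end{aligned}$$

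By (13), $\mathbb E\sum_wU_w^2=O(W/K^2)\to0$. By Lemma 1(b), also $\mathrm{Var}\sum_wU_w\to0$. So with probability tending to one,

$$\min_wF(T_w)=1-o(1),\qquad\prod_wF(T_w)\ge e^{-Wp-o(\log K)}.\tag{14}$$

Let $G_1,\dots,G_W$ be fresh independent copies of $G$. Given $M$, let $Q$ be their law conditioned on $G_w<T_w$ for all $w$. They remain independent under $Q$.

**Case 2: $\kappa>0$ and $s=0$.** We place almost all the mass of the new column on a word that is even heavier in one of the first $n$ columns.

Here $a=o(1/K)$ and $c=o(\log K)$. Put $\delta=\varepsilon/8$ and $\tau=K^{-\delta/b}$, so that $\tau\to0$. Lemma 2(a) gives $v^a\to1$. For $B\sim\mathrm{beta}(a,b)$, uniformly in $0<y\le\tau$,

$$\Pr(1-B<y)=\frac{v^a}{\Gamma(a)}\int_0^yz^{b-1}(1-z)^{a-1}dz=(1+o(1))\frac{y^b}W.\tag{15}$$

Let $\mathcal W_1=\{w:M_w>1-\tau^2\}$. By (15), $\mathbb E|\mathcal W_1|\sim K^{1-2\delta}$. By Lemma 1(b), the variance is at most the mean. Thus $|\mathcal W_1|\ge K^{1-2\delta}/2$ with probability tending to one.

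By (2) and $W=O(K\log K)$, there is a constant $\gamma>0$ such that, for large $K$,
$$F(\tau)\le\exp\Big(-\frac{\delta\log K}{W-1}+O(a)\Big)\le1-\frac{2\gamma}K.$$
Let $\mathcal W_2=\{w:U_w<\gamma/K\}$. By (13) and Lemma 1(b), $|\mathcal W_2|\ge(1-e^{-\gamma})W/2$ with probability tending to one. For $w\in\mathcal W_2$,
$$Q(G_w>\tau)\ge F(T_w)-F(\tau)\ge\gamma/K.$$

Fix $M$ satisfying (14) and these two size bounds. Take $w_0\in\mathcal W_1$ and put $S'=\sum_{w\ne w_0}G_w$. Under $Q$, the number of $w\ne w_0$ with $G_w>\tau$ is a sum of independent indicators whose mean is at least a constant times $\log K$. Since $v\le c=o(\log K)$, Chebyshev's inequality gives $Q(S'\ge\tau v)\ge1/2$ for large $K$.

By (D1) and (D2), we can generate the new column with entry $B$ at $w_0$ and entries $(1-B)G_w/S'$ elsewhere, with $B$ independent of the $G_w$. Consider the event
$$\tau^2\le1-B<\tau,\qquad S'\ge\tau v,\qquad G_w<T_w\ \text{ for all }w.$$
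On this event, the entry at $w_0$ is at most $1-\tau^2<M_{w_0}\le M_{w_0}/\lambda$. Every other entry is at most $G_w/v<M_w/\lambda$. So the column satisfies the condition defining $q(M)$.

The entry at $w_0$ also exceeds $1/2$, so different choices of $w_0$ give disjoint sets of columns. Summing over $w_0$ and using (8), (14) and (15),
$$q(M)\ge\frac{K^{1-2\delta}}2\cdot\frac{(1-o(1))K^{-\delta}}W\cdot\frac12\prod_wF(T_w)\ge K^{-1+\varepsilon-3\delta-o(1)}.$$
This proves (11).

**Case 3: $\kappa>0$ and $0<s<\infty$.** Now $c$ is of order $\log K$. Pass to a subsequence with $\lambda\to\lambda_0$. By Lemma 4 below, $\lambda_0>0$. For $0<L\le\infty$, define

$$\begin{gathered}h_\infty(x)=\exp\Big(-s\int_{\lambda_0x}^\infty\frac{e^{-u}}u\,du\Big),\\\Psi_L(\theta)=\int_0^L(e^{\theta x}-1)(1-h_\infty(x))\frac{e^{-x}}x\,dx,\qquad I_L=\sup_{\theta\ge0}\{\theta-\Psi_L(\theta)\}.\end{gathered}\tag{16}$$

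Since $f(x)/a=x^{a-1}e^{-x}/\Gamma(1+a)\to e^{-x}/x$, we have $h\to h_\infty$ pointwise.

Fix $L<\infty$ and put $X=\sum_wG_w\mathbf 1\{G_w\le L\}$ and $S=\sum_wG_w$. Suppose $G_w<T_w$ for all $w$ and $X>c$. Then $S>c\ge v$, so $G_w/S<M_w/\lambda$ for all $w$. Therefore

$$q(M)\ge Q(X>c)\prod_wF(T_w).\tag{17}$$

For fixed real $\theta$,
$$\log\mathbb E_Qe^{\theta X}=\sum_w\log\Big(1+\frac{\xi(T_w)}{F(T_w)}\Big),\qquad\xi(y)=\int_0^{\min\{y,L\}}(e^{\theta x}-1)f(x)\,dx.$$
The function $\xi$ is monotone and uniformly $O(a)$. By (12) and dominated convergence,
$$\mathbb E\sum_w\xi(T_w)=W\int_0^L(e^{\theta x}-1)(1-\tilde h(x))f(x)\,dx=c\,(\Psi_L(\theta)+o(1)).$$
By Lemma 1(b), the variance of this sum is $O(Wa^2)\to0$. With (14), it follows that $c^{-1}\log\mathbb E_Qe^{\theta X}\to\Psi_L(\theta)$ in probability.

Place the models on one probability space, and pass to a subsequence along which this convergence holds almost surely for all rational $\theta$. By convexity it then holds for all real $\theta$.

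We use the lower bound of the Gärtner–Ellis theorem [15, Theorem 2.3.6]. It states that if $c\to\infty$ and $c^{-1}\log\mathbb Ee^{\theta X}$ converges on $\mathbb R$ to a finite differentiable function $\Psi$, then every open set $\mathcal O$ satisfies
$$\liminf c^{-1}\log\Pr(X/c\in\mathcal O)\ge-\inf_{\mathcal O}\Psi^*,$$
where $\Psi^*$ is the Legendre transform.

The derivative $\Psi_L'$ maps $\mathbb R$ onto $(0,\infty)$, and $\Psi_L'(0)<1$. Hence $\Psi_L^*$ is continuous at $1$ and $\Psi_L^*(1)=I_L$. Taking $\mathcal O=(1,\infty)$ and using (14) and (17), with probability tending to one,
$$\log q(M)\ge-Wp-cI_L-o(\log K)=-WJ-c(I_L-I_\infty)-o(\log K).$$
The equality uses Lemma 4. That lemma also gives $I_L\downarrow I_\infty$, so we may choose $L$ in advance with $c(I_L-I_\infty)\le(\varepsilon/4)\log K$. By (8), this proves (11) and the theorem. ■

It remains to establish the limits used in Case 3.

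**Lemma 4.** Let $K\to\infty$, $aK\to s\in(0,\infty)$ and $\lambda\to\lambda_0$. If $\lambda_0=0$, then $Kp\to0$. If $\lambda_0>0$, then in the notation of (16),
$$\frac pa\to p_\infty:=\int_0^\infty h_\infty(x)\frac{e^{-x}}x\,dx\in(0,\infty),\qquad\frac{J-p}a\to I_\infty>0,$$
and $I_L\downarrow I_\infty$ as $L\to\infty$.

*Proof:* By (2) and $\log\Gamma(1+a)=O(a)$,
$$h(x)f(x)/a=O\big(\lambda^{a(K-1)}x^{aK-1}e^{-x}\big).$$
Both claims about $p$ follow by dominated convergence. From now on let $\lambda_0>0$.

The values $I_L$ decrease with $L$, to a limit $I\ge I_\infty$. For finite $L$, the function $\Psi_L$ is continuous and superlinear. The sets $\{\theta\ge0:\theta-\Psi_L(\theta)\ge I\}$ are therefore nonempty, compact and nested. At a common point, monotone convergence gives $\theta-\Psi_\infty(\theta)\ge I$. Thus $I=I_\infty$. Also $I_\infty>0$, because
$$\Psi_\infty'(0)=\int_0^\infty(1-h_\infty(x))e^{-x}dx<1.$$

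Write
$$\Lambda(\theta)=\theta a-\log\big(1-p+a\psi_K(\theta)\big),\qquad\psi_K(\theta)=\int_0^\infty(e^{\theta x}-1)(1-h(x))\frac{f(x)}a\,dx.$$
For $x\ge1$ we have $1-h(x)\le K\bar F(\lambda x)=O(e^{-\lambda x})$. So for $0\le\theta<1+\lambda_0$, dominated convergence gives $\psi_K(\theta)\to\Psi_\infty(\theta)$. Since $p=O(a)$, it follows that $(\Lambda(\theta)-p)/a\to\theta-\Psi_\infty(\theta)$.

The function $\Psi_\infty$ is left-continuous at $1+\lambda_0$. It is infinite beyond that point, because $1-h_\infty(x)\sim se^{-\lambda_0x}/(\lambda_0x)$. Hence $\liminf(J-p)/a\ge I_\infty$.

For the upper bound, restrict to $\theta\in[0,2]$ by Lemma 3(c), and cut the integral $\psi_K$ at $L$. This can only increase $\Lambda$. The truncated integral converges to $\Psi_L$ uniformly on $[0,2]$. Thus $\limsup(J-p)/a\le I_L$ for every finite $L$. ■

## IV. Discussion and Implications

Theorem 2 places the transition at $W^*=(\log K)/J$. By (7), $J\sim p$ if $aK\to0$, if $aK\to\infty$, or if $Kp\to0$. With Lemma 4 and a subsequence argument, the same holds whenever $\lambda\to0$.

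When $Kp$ is small enough, we can also describe the transition window. The limit is the classical coupon collector law [16].

**Corollary 1.** Let $K\to\infty$ with $Kp\log^5K\to0$ and $Wp-\log K\to x\in\mathbb R$. Then
$$\Pr(\boldsymbol\beta\text{ is }\lambda\text{-separable})\to\exp(-e^{-x}).$$

*Proof:* The estimates (9) and (10) use only $Wp\ge\eta\log K$, so they apply here. They give $\omega=O((Kp)^{1/5})=o(1/\log K)$. Put $\mu_\pm=\lambda e^{\pm2t}$.

As long as $p(\mu)\ge p/2$, Lemma 3(b) gives $D(\mu)\le2\omega/t$. Integrating from $\lambda$ in either direction shows that the level $p/2$ is not reached, and that $|\log(p(\mu_\pm)/p)|\le4\omega$. Hence $Wp(\mu_\pm)-\log K\to x$, and eventually $\mu_\pm<1$.

The number of topics with no $\mu_\pm$-novel row in $\mathbf G$ then has $j$-th factorial moment
$$K(K-1)\cdots(K-j+1)\,(1-jp(\mu_\pm))^W\to e^{-jx}.$$
Both counts converge in law to a Poisson variable with mean $e^{-x}$, and (9) gives the result. ■

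### A. Role of the hyper-parameter $\beta_0$

**Corollary 2.** Fix $\lambda\in(0,1)$, put $r=1/\lambda$, and let $K\to\infty$.

(a) If $\beta_0K\to0$, then $W^*\sim K\log K$.

(b) If $\beta_0K\to s\in(0,\infty)$, then
$$W^*\sim\frac{K\log K}{s\,(p_\infty+I_\infty)}.$$

(c) If $\beta_0$ is fixed, then
$$W^*\sim\frac{r^{1-\beta_0}}{\Gamma(1+r)\,\Gamma(\beta_0)^{r-1}}\;K^r(\log K)^{1-(1-\beta_0)(r-1)}.$$

*Proof:* Part (a) follows from Lemma 3(a) and (7). Part (b) is Lemma 4.

For (c), condition on the largest of the $K-1$ competing gamma variables. This gives $p=\mathbb Eg(Z)$, where $g(u)=\bar F(r\bar F^{-1}(u))$ and $Z$ is the minimum of $K-1$ independent uniform variables. From $\bar F(x)\sim x^{a-1}e^{-x}/\Gamma(a)$ we get
$$g(u)\sim r^{a-1}\Gamma(a)^{r-1}u^r\big(\log(1/u)\big)^{\nu}\quad(u\to0),\qquad\nu=(1-a)(r-1).$$
Hence $g(z/K)/g(1/K)\to z^r$, and this ratio is $O(z^r(1+|\log z|)^\nu)$ on $0<z<K$. The density of $KZ$ tends to $e^{-z}$ and is at most $e^{-z/2}$ for $K\ge4$. Dominated convergence gives $p\sim\Gamma(1+r)g(1/K)$. Finally $J\sim p$, since $Kp\to0$. ■

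In regime (b), independent rows would give the threshold $K\log K/(sp_\infty)$. Since $I_\infty>0$, the true threshold is smaller by a constant factor. An exact evaluation of $p$ alone would therefore not give the right answer. The practical choices reported in [1] have $\beta_0K$ between $0.5$ and $2$.

The rule $\beta_0=c_0/W$ with $c_0$ constant is also discussed in [1], but (1) is vacuous under this rule for large $K$. For fixed $\lambda$, its threshold is $K\log K$. Indeed, if $W\ge(1+\varepsilon)K\log K$, then $\beta_0K\to0$ and (a) applies. If $W\le(1-\varepsilon)K\log K$, then (7) gives
$$WJ\le\frac{W+32c_0K}{K-1}\le(1-\varepsilon/2)\log K$$
for large $K$.

### B. Role of $\lambda$

Suppose $\beta_0$ is fixed and $W=K^{r+o(1)}$ with $r>1$. By Theorem 2 and Corollary 2(c), the smallest $\lambda$ for which $\boldsymbol\beta$ is $\lambda$-separable converges in probability to $1/r$. So for a fixed prior, a polynomial vocabulary achieves any fixed level $\lambda$, while $\lambda\to0$ requires a superpolynomial vocabulary.

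For very small $\lambda$, the integral estimate of [1, Lemma 2] can be made two-sided. Jensen's inequality gives $F(y)\ge y^ae^{-ay}/\Gamma(1+a)$. Combining this with (2) and integrating,
$$(1+\lambda aK)^{-aK}A\le p\le A,\qquad A=\frac{\lambda^{a(K-1)}\,\Gamma(aK)}{\Gamma(a)\,\Gamma(1+a)^{K-1}}.$$
Hence $W^*\sim(\log K)/A$ whenever $K\to\infty$, $\lambda\to0$ and $\lambda(\beta_0K)^2\to0$.

### C. Parameters of benchmark datasets

The last column of Table I evaluates $4K\exp(-W\lambda^{\beta_0(K-1)}/K)$, which is an upper bound by (4) and (5). The column for (1) drops its first term and sets $c_3=1$. No larger $c_3$ is possible, as is seen by letting $\beta_0\to0$ and using $p\le1/K$.

Even with these choices, (1) exceeds one for NYT and PubMed. For these sizes [1] gave Monte Carlo evidence of separability, and Theorem 1 proves that it holds with probability above $99\%$.

### D. Asymmetric priors

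The first bound of Theorem 1 extends to unequal word frequencies.

**Corollary 3.** Let the columns be independent $\mathrm{Dir}(\alpha_1,\dots,\alpha_W)$ vectors. Put $c=\sum_w\alpha_w$ and assume $0<\alpha_w\le\min\{1,c/2\}$ for all $w$. Let $p_w$ be the value of $p$ at $\beta_0=\alpha_w$. Then
$$\Pr(\boldsymbol\beta\text{ is not }\lambda\text{-separable})\le4K\prod_w(1-p_w)\le4K\exp(-WK^{-1/\lambda}).$$

*Proof:* Apply Lemma 2 with $(\alpha_w,c/\alpha_w)$ in place of $(a,W)$. Denote the corresponding objects by $v_w$, $H_w$ and $F_w$, and put $v=\min_wv_w$. Then $H_w(y)\ge F_w(vy)$ for all $w$, and $\Pr(S\le v)\ge1/4$. Lemma 1 and the independence statements in (D1) and (D2) hold for asymmetric Dirichlet vectors. The derivation of (6) with $\theta=0$, followed by a union bound, therefore gives the first inequality. Lemma 3(a) gives the second. ■

We have not proved a matching converse for asymmetric priors, nor found the transition window outside the range of Corollary 1.
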